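# Weak convergence rates for stochastic approximation without stability of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rate at which an $\mathbb R^d$-valued stochastic algorithm approaches a zero of its mean field, given that it converges to this zero. Pelletier (1998) found the limit law when the leading term of the field is a stable matrix times a scalar function of the direction. We allow homogeneous leading terms of any degree $p\ge1$, and we replace stability by the absence of approximately closed orbits (together with polynomial error bounds if $p=1$). The rescaled trajectories then converge if and only if the limiting diffusion has a stationary distribution. The theorem covers unstable zeros, which we show can be reached with positive probability, and limit laws with infinite variance.

## 1. Introduction

Consider the algorithm
$$Z_{n+1}=Z_n+\gamma_n[h(Z_n)+r_{n+1}]+\sigma_n\varepsilon_{n+1},\qquad n\ge1,\tag{1.1}$$
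for finding a zero of $h:\mathbb R^d\to\mathbb R^d$. The gains $\gamma_n,\sigma_n>0$ are deterministic, $(\varepsilon_n)$ is a noise and $(r_n)$ is a residual term. Since $h$ may have many zeros, we fix one of them, the target $z^*$, and condition on the event $\Gamma(z^*)=\{Z_n\to z^*\}$. Put $v(n)=\gamma_n/\sigma_n^2$.

### 1.1. Rates at stable targets

Building on Kushner and Huang [15], Bouton [4] and Kaniovski and Pflug [11], Pelletier [16, Theorem 1] proved that, given $\Gamma(z^*)$, the sequence $\sqrt{v(n)}(Z_n-z^*)$ converges weakly to the stationary distribution of a diffusion. Her assumptions are local. They require
$$h(z^*+x)=\rho(x)Ax+O(|x|^2),\tag{1.2}$$
where $A$ is a stable matrix and the scalar $\rho(x)\ge1$ depends only on the direction of $x$.

For differentiable $h$ with a stable Jacobian, Fort [8] later treated controlled Markov noise. L.-X. Zhang [19] treated Lindeberg's condition, random covariances, and the slower rates that occur with gains $1/n$. Non-Gaussian limits in dimension one go back to Kersting [13]. For constant gains, the rescaled invariant laws have been shown to converge for nonsmooth contractions by Y. Zhang, Huo, Chen and Xie [20] and by Y. Zhang and Xie [21], and at flat convex minima by J. Zhang, Mao and Mukherjee [18]. In all these results the target attracts the solutions of $\dot z=h(z)$.

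### 1.2. Rates at degenerate and unstable targets

At a smooth hyperbolic zero, stability is no restriction, because sufficiently excited algorithms avoid linearly unstable points [5, 17]. At other zeros it is a restriction. Take $h(z)=z^2$ on $\mathbb C=\mathbb R^2$, a standard Gaussian noise, and $\gamma_n=\sigma_n=n^{-\alpha}$ with $\alpha\le3/4$ close to $3/4$. The origin is unstable. Yet we shall see that $Z_n\to0$ with positive probability and that, given this event, $n^{\alpha/3}Z_n$ converges weakly to a law with infinite variance.

Our aim is a theorem containing both this example and Pelletier's theorem. We suppose that $h(z^*+x)=H(x)+o(|x|^p)$, with $H$ homogeneous of degree $p\ge1$. In place of stability we ask that $H$ be *acyclic*, a nonlinear form of hyperbolicity. Informally, we prove that
$$v(n)^{1/(p+1)}(Z_n-z^*)\Rightarrow\mu\quad\text{given }\Gamma(z^*)$$
as soon as the limiting diffusion has a stationary distribution $\mu$. For convergence of the rescaled trajectories, this condition is also necessary. We know of no earlier theorem of this kind at an unstable target.

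The difficulty is tightness. The rescaled algorithm can make large excursions, and in the example its second moments are unbounded, so the mean square estimates of [16] are unavailable. We use instead a counting argument: an approximate orbit of an acyclic field visits each shell $\{R\le|x|\le eR\}$ a bounded number of times. For $p>1$, this makes large excursions brief. For $p=1$, it limits their length to $O(\ln v(n))$, which is also the order of the time during which the algorithm follows the diffusion.

The approximate orbits are a scale-invariant version of Conley's chains [7], which were brought into stochastic approximation by Benaïm [2]; see [6] for linear flows. Our examples rest on noise-induced stabilization, which Herzog and Mattingly [9] established for planar polynomial diffusions.

## 2. Main results

### 2.1. Weak convergence rates under local assumptions

The sequences in (1.1) are adapted to a filtration $(\mathscr F_n)$. Fix a real number $p\ge1$.

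**(A1) Assumptions about the function $h$.** The function $h$ is Borel, and $h(z^*+x)=H(x)+o(|x|^p)$ as $x\to0$. The field $H$ is locally Lipschitz, and $H(tx)=t^pH(x)$ for $t>0$.

**(A2) Assumptions about the gains.** We have $\gamma_n\to0$, and $v(n)$ increases to infinity. Set
$$a_n=v(n)^{-1/(p+1)},\qquad \delta_n=\gamma_na_n^{p-1},\qquad t_n=\sum_{j<n}\delta_j,\qquad \zeta_n=\frac1{\delta_n}\Big(\frac{a_n}{a_{n+1}}-1\Big).$$
Then $t_n\to\infty$ and $\zeta_n\to\zeta<\infty$.

**(A3) Assumptions about the disturbances.**

(i) Almost surely on $\Gamma(z^*)$, we have $E(\varepsilon_{n+1}|\mathscr F_n)=0$ for large $n$,
$$\Gamma_n:=E(\varepsilon_{n+1}\varepsilon_{n+1}^T|\mathscr F_n)\to\Gamma,\qquad E\big(|\varepsilon_{n+1}|^21_{\{\delta_n|\varepsilon_{n+1}|^2>\eta\}}\big|\mathscr F_n\big)\to0\quad\text{for all }\eta>0.$$
The matrix $\Gamma$ is deterministic and positive definite.

(ii) We have $r_{n+1}=r'_n+r''_{n+1}$ with $(r'_n)$ and $(r''_n)$ adapted. Almost surely on $\Gamma(z^*)$, $r'_n=o(|Z_n-z^*|^p)$. For some $K_0\in(0,\infty]$,
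$$\rho_n:=E\max_{k:\,t_n\le t_k\le t_n+2}\Big|\sum_{j=n}^k\frac{\gamma_j}{a_{j+1}}r''_{j+1}1_{\{|Z_j-z^*|\le K_0\}}\Big|\to0 .$$

The next assumption is used in only one case of the theorem.

**(A4) Polynomial error bounds, for $p=1$.** For some $\kappa\in(0,1]$,
$$h(z^*+x)=H(x)+O(|x|^{1+\kappa}),\qquad r'_n=0,\qquad \gamma_n+|\zeta_n-\zeta|+\rho_n=O(a_n^\kappa).$$
Almost surely on $\Gamma(z^*)$,
$$E(|\varepsilon_{n+1}|^{2+\kappa}|\mathscr F_n)=O(1),\qquad \Gamma_n-\Gamma=O(a_n^\kappa+|Z_n-z^*|^\kappa).$$

**Definition.** Let $\varphi_t$ be the flow of the Lipschitz field $G(x)=|x|^{1-p}H(x)$, which has the same orbits as $H$. An *$\eta$-chain* is a finite or infinite sequence of nonzero points such that
$$|x_{j+1}-\varphi_1(x_j)|\le\eta|x_j|.\tag{2.1}$$
A chain $x_0,\dots,x_m$ with $m\ge1$ is *closed* if $x_m=x_0$. The field $H$ is *acyclic* if, for some $\eta>0$, it has no closed $\eta$-chain. It is *stable* if $0$ is asymptotically stable for $\dot x=H(x)$.

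Set $Y_n=(Z_n-z^*)/a_n$ and $F(x)=H(x)+\zeta x$. The limiting diffusion is
$$dX_t=F(X_t)\,dt+\Gamma^{1/2}dB_t.\tag{2.2}$$
By a stationary distribution we mean the marginal law of a stationary solution defined for all times.

**Comments on the assumptions.**

(a) The assumptions of [16, Theorem 1] imply (A1)–(A3) with $p=1$ and $H(x)=\rho(x)Ax$. They also imply that $F$ is stable, since a quadratic Lyapunov function for $A+\zeta I$ is one for $F$.

(b) The gains $\gamma_n=\sigma_n=\gamma_1n^{-\alpha}$ satisfy (A2) when
$$0<\alpha\le\alpha_p:=\frac{p+1}{2p}.$$
Then $a_n=\gamma_n^{1/(p+1)}$. We have $\zeta=0$ for $\alpha<\alpha_p$, and $\zeta=\gamma_1^{-1/\alpha_p}/(2p)$ for $\alpha=\alpha_p$. The exponent $\alpha_p$ also appears in the one-dimensional study [12]. For $p=1$ these gains satisfy their part of (A4).

(c) Stable fields are acyclic (Lemma 6). So is any $H$ for which $\langle\nabla V,H\rangle<0$ outside $0$ for some homogeneous $V\in C^1(\mathbb R^d\setminus\{0\})$, of any real degree and of any sign. Indeed $V\circ\varphi_1<V$ on the unit sphere. By compactness and homogeneity, $V$ decreases strictly along $\eta$-chains for small $\eta$. This criterion covers:

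- matrices with no eigenvalue on the imaginary axis;
- homogeneous gradient fields vanishing only at $0$;
- the complex monomials $ax^p$ with $a\neq0$ and $p\ge2$, by taking $V=\operatorname{Re}(x^{1-p}/a)$.

**Theorem 1** (Convergence rate without stability). *Assume (A1)–(A3), $P(\Gamma(z^*))>0$, and one of the following:*

*(a) $p=1$ and $F$ is stable;*

*(b) $p=1$, $H+\lambda I$ is acyclic for every $\lambda\in[0,\zeta]$, and (A4) holds;*

*(c) $p>1$ and $H$ is acyclic.*

*Then the following statements are equivalent:*

*(i) the diffusion (2.2) has a stationary distribution $\mu$;*

*(ii) given $\Gamma(z^*)$, the sequence $\max\{|Y_k|:t_n\le t_k\le t_n+1\}$ is tight.*

*When they hold, given any event $A\subset\Gamma(z^*)$ of positive probability,*
$$v(n)^{1/(p+1)}(Z_n-z^*)\Rightarrow\mu .$$
*Moreover, put $\bar Y(t)=Y_n$ on $[t_n,t_{n+1})$. Given $A$, the processes $\bar Y(s+\cdot)$ converge weakly in the Skorokhod space, as $s\to\infty$, to the stationary solution of (2.2).*

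*In case (a), statements (i) and (ii) always hold. In case (c), they hold if and only if (2.2) does not explode, and in particular when $H$ is stable. For $p=1$, (ii) is equivalent to the tightness of $(Y_n)$ given $\Gamma(z^*)$.*

**Remarks.** (a) Case (a) alone contains [16, Theorem 1]. The freedom to choose the event $A$ gives the stable convergence stated there.

(b) Let $h$ be holomorphic with a zero of multiplicity $p\ge2$, and let $\Gamma$ be a multiple of $I$. By [9, Theorem 3.2], equation (2.2) then has a stationary distribution, whose moment of order $q>0$ is finite exactly when $q<2(p-1)$. So Theorem 1 gives a heavy-tailed limit whenever (A2) and (A3) hold and $P(\Gamma(z^*))>0$.

(c) We do not treat singular or random $\Gamma$, which [19] allows for stable linear $H$. We do not know how far (A4) can be weakened in case (b).

### 2.2. Unstable targets and the role of acyclicity

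The next result shows that cases (b) and (c) have content at unstable targets.

**Theorem 2.** *Assume (A1), with a remainder $O(|x|^{p+\kappa})$ for some $\kappa\in(0,1]$. Let $r_n=0$ and $\gamma_n=\sigma_n=\gamma_1n^{-\alpha}$. Let $\varepsilon_{n+1}$ be independent of $\mathscr F_n$ with law $\mathscr N(0,\Gamma)$.*

*(i) If $\alpha=\alpha_p$ and (2.2) has a stationary distribution with $\int|x|^{p-1}d\mu<\infty$, then $P(\Gamma(z^*))>0$.*

*(ii) On $\mathbb C=\mathbb R^2$, let $H(x)=|x|^{p-2}x^2$, $\Gamma=I$ and $\gamma_1=1$. There is $\alpha_0<\alpha_p$ such that, for all $\alpha\in(\alpha_0,\alpha_p]$, $P(\Gamma(z^*))>0$, equation (2.2) has a stationary distribution $\mu$, and*
$$n^{\alpha/(p+1)}(Z_n-z^*)\Rightarrow\mu\quad\text{given }\Gamma(z^*).$$

The field in (ii) is unstable for every $p\ge1$, since the positive half-line is an orbit leaving the origin. For $p=2$ it is the example of Section 1.2.

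Our last result shows that no field that fails to be acyclic admits a convergence rate under (A1)–(A3) alone.

**Theorem 3.** *Let $H$ be as in (A1) and not acyclic. Let $\gamma_n=\sigma_n=n^{-\alpha}$ with $0<\alpha\le\alpha_p$, and let the $\varepsilon_n$ be independent with law $\mathscr N(0,\Gamma)$. There is an algorithm satisfying (A1)–(A3), with $h=H$ and $z^*=0$, such that $Z_n\to0$ and $|Y_n|\to\infty$ almost surely.*

**Remark.** This can happen when (2.2) has a stationary distribution. On $\mathbb R^3$ take $H=-\nabla V$ with $V=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2$, and take $\Gamma=I$ and $\alpha<2/3$. The field vanishes on the axes, so it is not acyclic. But $\langle x,H(x)\rangle\le0$ and $e^{-2V}$ is integrable, so (2.2) has a stationary density proportional to $e^{-2V}$.

## 3. Proofs

Section 3.1 localizes the problem and states two propositions, whose proofs occupy Sections 3.2 and 3.3. The three theorems follow in Sections 3.4–3.6.

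We take $z^*=0$ and write $C$ for constants. For a path $w$, put $\Delta_sw(u)=w(s+u)-w(s)$ and $\|w\|_T=\sup_{0\le u\le T}|w(u)|$.

We use the following classical facts about the nondegenerate diffusion (2.2) and its semigroup $P_t$; see [14, Chapters 3 and 4].

- If a stationary distribution $\mu$ exists, it is unique and equivalent to Lebesgue measure, and no solution explodes. Moreover $P_tf\to\mu(f)$ locally uniformly for bounded continuous $f$.
- A stationary distribution exists if the generator, applied to some $C^2$ function tending to infinity, is at most a negative constant outside a compact set.

### 3.1. Preliminary results

**3.1.1. Localization.** By Egorov's theorem, there are events $\Omega_0\subset\Gamma(z^*)$, with $P(\Gamma(z^*)\setminus\Omega_0)$ arbitrarily small, that have the following property. For some $n_0$ and some deterministic $e_n\downarrow0$, on $\Omega_0$ and for $n\ge n_0$,
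$$|Z_n|\le\min(1,K_0),\qquad |h(Z_n)+r'_n-H(Z_n)|\le e_n|Z_n|^p,$$
and the $\mathscr F_n$-measurable event
$$\mathcal E_n=\big\{E(\varepsilon_{n+1}|\mathscr F_n)=0,\ \|\Gamma_n-\Gamma\|\le e_n,\ E\big(|\varepsilon_{n+1}|^2\min(1,\delta_n^{1/2}|\varepsilon_{n+1}|)\big|\mathscr F_n\big)\le e_n\big\}$$
occurs. In case (b) we also require that the bounds in (A4) hold on $\Omega_0$, for $n\geq n_0$, with deterministic constants. Fix such an $\Omega_0$ of positive probability. All times below are taken sufficiently large.

As in [16], we modify the noise without changing it on $\Omega_0$. Adjoin to the filtration an independent sequence $(g_n)$ of independent $\mathscr N(0,\Gamma)$ vectors. Let $\tilde\varepsilon_{n+1}$ equal $\varepsilon_{n+1}$ on $\mathcal E_n$ and $g_{n+1}$ elsewhere. With $c_n=(1+\zeta_n\delta_n)\delta_n^{1/2}$, put
$$M(t)=\sum_{n\ge n_0,\ t_{n+1}\le t}c_n\tilde\varepsilon_{n+1},\qquad S(t)=\sum_{n\ge n_0,\ t_{n+1}\le t}\frac{\gamma_n}{a_{n+1}}r''_{n+1}1_{\{|Z_n|\le K_0\}},\qquad W=M+S.$$
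For $t\in[t_n,t_{n+1})$, put $\mathscr G_t=\mathscr F_n$, $a(t)=a_n$ and
$$Y(t)=Y_n+(t-t_n)\big\{\zeta_nY_n+(1+\zeta_n\delta_n)a_n^{-p}[h(Z_n)+r'_n]\big\}.$$
The process $Y$ is adapted to $(\mathscr G_t)$. On $\Omega_0$ we have $\delta_n|Y_n|^{p-1}=\gamma_n|Z_n|^{p-1}\le\gamma_n$, and therefore
$$|Y(t)-Y_n|\le C\gamma_n|Y_n|,\qquad |Y(t)|\le2/a(t).\tag{3.1}$$
By (1.1), $Y$ and $W$ have the same jumps on $\Omega_0$. Hence, on $\Omega_0$,
$$Y(s+t)=Y(s)+\int_s^{s+t}[F(Y(u))+D(u)]\,du+\Delta_sW(t),\qquad |D(u)|\le e(u)\big(|Y(u)|+|Y(u)|^p\big),\tag{3.2}$$
with a deterministic $e(u)\downarrow0$. Doob's inequality and (A3) give, for $T\ge1$,
$$E(\|\Delta_sM\|_T^2|\mathscr G_s)\le CT,\qquad E\|\Delta_sS\|_T\le CT\sup_{n:\,t_{n+1}>s}\rho_n.\tag{3.3}$$

**3.1.2. Diffusion approximation and tightness.** The first proposition is a form of the differential equation method of [4, 15, 16].

**Proposition 4.** *Let $A\subset\Omega_0$ and $0<R\le\infty$. Let $s_k$ be times, deterministic or independent of everything else, tending uniformly to infinity. Suppose that the events $A_k=A\cap\{|Y(s_k)|\le R\}$ have probabilities bounded away from zero, and that $Y(s_k)\Rightarrow\nu$ given $A_k$. Suppose also that either (2.2) does not explode, or $\|Y(s_k+\cdot)\|_T$ is tight given $A_k$ for every $T$.*

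*Then the solution $X$ of (2.2) with initial law $\nu$ exists for all times, and $Y(s_k+\cdot)\Rightarrow X$ given $A_k$.*

**Proposition 5** (Tightness). *Given $\Omega_0$, the family $(Y(t))$ is tight in case (a), in case (b) if (2.2) has a stationary distribution, and in case (c) if (2.2) does not explode.*

### 3.2. Proof of Proposition 4

The conditional covariances and Lindeberg terms of $(\tilde\varepsilon_n)$ converge at deterministic rates. The martingale invariance principle [10, Theorem VIII.3.33] therefore gives $\Delta_sM\Rightarrow\Gamma^{1/2}B$ as $s\to\infty$, even after conditioning on arbitrary nonnull events of $\mathscr G_s$. With (3.3), this yields
$$E(\Psi(\Delta_sW)|\mathscr G_s)\to E\Psi(\Gamma^{1/2}B)\quad\text{in }L^1$$
for bounded Lipschitz $\Psi$ on the Skorokhod space. Also $P(A|\mathscr G_s)\to P(A|\mathscr G_\infty)$ in $L^1$. Thus, uniformly over Borel functions $|f|\le1$,
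$$E\big[1_Af(Y(s))\big(\Psi(\Delta_sW)-E\Psi(\Gamma^{1/2}B)\big)\big]\to0 .$$
It follows that, given $A_k$, $(Y(s_k),\Delta_{s_k}W)\Rightarrow(X_0,\Gamma^{1/2}B)$ with independent components.

Let $F_K$ be a Lipschitz field equal to $F$ on the ball of radius $K+1$, and let $X^{K,k}$ solve
$$x(t)=Y(s_k)+\int_0^tF_K(x(u))\,du+\Delta_{s_k}W(t).$$
By continuous mapping, $X^{K,k}$ converges weakly to the diffusion $X^K$ with drift $F_K$. Suppose that one of the paths $Y(s_k+\cdot)$ and $X^{K,k}$ stays in the ball of radius $K$ on $[0,T]$. Then, for large $k$, (3.2) and Gronwall's lemma bound their distance on $[0,T]$ by $C_{K,T}\,e(s_k)$.

Under either hypothesis, the lower limit in $k$ of the conditional probability of this event tends to one as $K\to\infty$. Hence $P(\|X^K\|_T\le K+\frac12)\to1$, so $X$ does not explode, and the convergence follows. ∎

### 3.3. Proof of Proposition 5

**3.3.1. Chains.** A *shell* is a set $\{R\le|x|\le eR\}$ with $R>0$. Let $\Lambda$ be a Lipschitz constant of $G$. We only use $\eta\le e^{-\Lambda}/2$, so that along a chain
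$$e^{-\Lambda}/2\le|x_{j+1}|/|x_j|\le2e^\Lambda .$$

**Lemma 6.** *(i) If $H$ is acyclic, there are $\eta>0$ and an integer $m_0$ such that every $\eta$-chain has at most $m_0$ terms in each shell.*

*(ii) If $H$ is stable, there are $\eta>0$ and an integer $T$ such that $|\varphi_T(x)|\le|x|/4$ for all $x$, and $|x_{j+T}|\le|x_j|/2$ along $\eta$-chains. In particular $H$ is acyclic.*

*(iii) For every $\eta>0$ there is $\tau>0$ with the following property. Let $x(u)$ be an absolutely continuous path avoiding $0$, with $|\dot x-H(x)|\le\tau|x|^p$. Define $u_j$ by $\int_0^{u_j}|x|^{p-1}=j$. Then $(x(u_j))$ is an $\eta$-chain. The time from $u_j$ to $u_{j+1}$, or to the end of the path if $u_{j+1}$ does not exist, is at most $C|x(u_j)|^{1-p}$.*

*Proof.* (i) Choose $\eta$ such that there is no closed $2\eta$-chain. Suppose that an $\eta$-chain has indices $i<j$ with $|x_i-x_j|\le\eta|x_j|/(2e^\Lambda)$. Then $|x_i-x_j|\le\eta|x_{j-1}|$, so $x_i,\dots,x_{j-1},x_i$ is a closed $2\eta$-chain, a contradiction. The terms in a shell of inner radius $R$ are therefore $\eta R/(2e^\Lambda)$-separated. Comparing volumes bounds their number.

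(ii) Asymptotic stability is uniform on a small sphere, and $\varphi_T$ is homogeneous of degree one. This gives $T$. Iterating (2.1) gives $|x_{j+T}-\varphi_T(x_j)|\le C_T\eta|x_j|$, and hence the second bound. A closed chain, repeated periodically, would violate that bound.

(iii) In the time $s=\int|x|^{p-1}du$ we have $|dx/ds-G(x)|\le\tau|x|$. Apply Gronwall's lemma on each unit interval of $s$. On such an interval $|x|$ is comparable to its initial value, and $du=|x|^{1-p}ds$. ∎

When $p=1$, we let $\varphi_t$ and $\Lambda$ refer to $F$ for the rest of Section 3.3. By (3.2) and Gronwall's lemma, on $\Omega_0$,
$$\|Y(s+\cdot)\|_T\le e^{(\Lambda+1)T}\big(|Y(s)|+\|\Delta_sW\|_T\big),\tag{3.4}$$
$$|Y(s+T)-\varphi_T(Y(s))|\le C_T\big(e(s)|Y(s)|+\|\Delta_sW\|_T\big).\tag{3.5}$$

**3.3.2. Case (a).** This is a fluid limit argument in the manner of Borkar and Meyn [3]. Take $T$ from Lemma 6(ii), applied to $F$. By (3.3) and (3.5), for large $s$,
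$$E(|Y(s+T)|1_{\Omega_0})\le\tfrac12E(|Y(s)|1_{\Omega_0})+C.$$
These expectations are locally bounded in $s$ by (3.1). Hence they are bounded.

**3.3.3. Case (b).** Put $L(t)=\ln(1/a(t))$. This function increases to infinity. By (A2),
$$L(t)-L(s)=(\zeta+o(1))(t-s)+o(1)\quad\text{as }s\to\infty,\text{ uniformly in }t\ge s.\tag{3.6}$$
By (A4), for $T\geq1$,
$$|D(t)|\le Ca(t)^\kappa(1+|Y(t)|^2)\ \text{ on }\Omega_0,\qquad E\|\Delta_sS\|_T\le CTa(s)^\kappa.\tag{3.7}$$

*Step 1 (A rate in the invariance principle).* Define $M'$ in the same way as $M$, with $\mathcal E_n$ replaced by
$$\mathcal E'_n=\mathcal E_n\cap\big\{E(|\varepsilon_{n+1}|^{2+\kappa}|\mathscr F_n)\le K,\ \|\Gamma_n-\Gamma\|\le Ka_n^{\kappa/2}\big\}.$$
We choose $K$ so that $\Omega_0\cap\{|Y_n|\le a_n^{-1/2}\}\subset\mathcal E_n'$. Write $a=a(s)$ and $\theta=\kappa^3/200$. We claim that, for large $s$ and $1\le k\le L(s)$,
$$\big|E(\Psi(\Delta_sM')|\mathscr G_s)-E\Psi(\Gamma^{1/2}B)\big|\le a^\theta\tag{3.8}$$
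whenever $\Psi$ is $1$-Lipschitz for $\|\cdot\|_k$. We argue conditionally on $\mathscr G_s$, so $\Psi$ may depend on $Y(s)$.

Divide $[0,k]$ into $m=\lceil a^{-\kappa^2/20}\rceil$ equal cells. The sum of the $c_n^2$ over a cell is $k/m+O(a^\kappa)$. Replace both paths by the step paths having the same values at the ends of the cells. By Burkholder's inequality with exponent $b=2+\kappa$, the expected uniform error is at most
$$C\big(m(k/m)^{b/2}\big)^{1/b}\le Ck^{1/2}m^{-\kappa/6}.$$

On step paths, $\Psi$ is a $\sqrt m$-Lipschitz function of the vector of increments in $\mathbb R^{md}$. Convolution with $\mathscr N(0,m^{-4}I)$ changes this function by at most $C/m$. The smoothed function has second and third directional derivatives bounded by $Cm^5$. Its second-order Taylor remainder is therefore at most $Cm^5|x|^b$.

Following Lindeberg's method, replace the noises in $\Delta_sM'$ one at a time, starting from the last, by fresh independent $\mathscr N(0,\Gamma)$ vectors. The first-order terms have mean zero, so the total error is at most
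$$Cm^5\sum_n\big(c_n^2a^{\kappa/2}+c_n^b\big)\le Ckm^5a^{\kappa^2/2}.$$
Finally, adjusting the covariances of the Gaussian increments to $(k/m)\Gamma$ costs at most $Cma^{\kappa/2}$. The sum of all these errors is $O(ka^{\kappa^3/120})$, which proves (3.8).

*Step 2 (Long excursions are rare).* Fix $R\ge2$. Let $\mathcal K$ be the closed ball of radius $R-1$, and put
$$q(k)=\sup_{|x|\le R}P_x(X_1,\dots,X_k\notin\mathcal K).$$
This nonincreasing sequence is summable. To see this, let $\pi_k=P_\mu(X_0\in\mathcal K;\ X_1,\dots,X_k\notin\mathcal K)$. Stationarity and a last-visit decomposition give $\sum\pi_k\le1$, as in Kac's lemma. The parabolic Harnack inequality [1] states that
$$\sup_{|x|\le R}P_1f(x)\le C_R\inf_{|x|\le R}P_2f(x)$$
for bounded Borel $f\ge0$. Taking $f(x)=P_x(X_0,\dots,X_{k-1}\notin\mathcal K)$, we get
$$\mu(\mathcal K)q(k)\le C_RP_\mu(X_0\in\mathcal K;\ X_2,\dots,X_{k+1}\notin\mathcal K)\le C_R(\pi_k+\pi_{k+1}).$$
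Thus $\sum q(k)<\infty$, and consequently $kq(k)\to0$.

Put $c_*=\theta/(2\Lambda+2)$. We claim that, for large $s$ and integers $1\le k\le c_*L(s)$,
$$P\big(\Omega_0,\ |Y(s)|\le R,\ |Y(s+j)|>R\text{ for }1\le j\le k\big)\le q(k)+3a(s)^{\theta/2}.\tag{3.9}$$
By (3.3) and (3.7), outside an event of probability at most $Cka^{\kappa/4}$,
$$\|\Delta_sM\|_k\le a^{-\kappa/8},\qquad\|\Delta_sS\|_k\le a^{\kappa/2}.$$
Suppose that these bounds hold, that $\Omega_0$ occurs, and that $|Y(s)|\le R$. Since $e^{(\Lambda+1)k}\le a^{-\theta/2}$, (3.4) gives $\|Y(s+\cdot)\|_k\le a^{-\kappa/4}$. Hence, on this time interval, $\Delta_sM=\Delta_sM'$ and $|D|\le Ca^{\kappa/2}$.

For a path $w$, let $x^w$ solve $x(t)=Y(s)+\int_0^tF(x(u))\,du+w(t)$. Gronwall's lemma gives
$$\|Y(s+\cdot)-x^{\Delta_sM'}\|_k\le Cka^{(\kappa-\theta)/2}\le\tfrac12 .$$
Let $\chi:\mathbb R^d\to[0,1]$ be $2$-Lipschitz, equal to $0$ on $\mathcal K$ and to $1$ on $\{|x|\ge R-\frac12\}$. The functional
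$$\Psi(w)=\min_{1\le j\le k}\chi(x^w(j))$$
is $2a^{-\theta/2}$-Lipschitz. On the event in (3.9), outside the exceptional event, $\Psi(\Delta_sM')=1$. When $|Y(s)|\le R$, we have $E\Psi(\Gamma^{1/2}B)\le q(k)$. Now (3.8) gives (3.9).

*Step 3 (Excursions end).* The time-one map of $F-\lambda I$ is $e^{-\lambda}\varphi_1$. An $\eta$-chain for $F-\lambda I$ is thus an $(\eta+e^\Lambda|\lambda-\lambda'|)$-chain for $F-\lambda'I$. By compactness, Lemma 6(i) holds with the same $\eta$ and $m_0$ for all the fields $F-\lambda I$, $0\le\lambda\le\zeta$.

For integers $s<t$, or for $t=\infty$, put
$$\Omega(s,t)=\Omega_0\cap\{|Y(j)|>R\text{ for all integers }j\in[s,t]\}.$$
We first show that, with $C$ independent of $R$,
$$P\big(\Omega(s,t),\ (Y(j))_{s\le j\le t}\text{ is not an $\eta$-chain for }F\big)\le CR^{-2}+C\sum_{j=s}^ta(j)^\kappa.\tag{3.10}$$
Let $\mathcal C_j\in\mathscr G_j$ be the event that $Y(s),\dots,Y(j)$ is an $\eta$-chain of points of norm greater than $R$. Suppose that the chain property first fails between $j$ and $j+1$. Then $\mathcal C_j$ occurs. By (3.5), for a fixed small $\tau>0$, either $\|\Delta_jS\|_1>\tau$ or $\|\Delta_jM\|_1>\tau|Y(j)|$.

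By (3.7), the first alternative contributes the sum in (3.10). By (3.3) and Lemma 6(i), the second contributes at most
$$C\,E\sum_j1_{\mathcal C_j}|Y(j)|^{-2}\le Cm_0\sum_{i\ge0}(e^iR)^{-2}.$$
This proves (3.10).

Suppose that $\zeta=0$, and put $s_0=s_0(t)=t-m_0\lceil L(t)\rceil$. By (3.6), $s_0\to\infty$ and $L(s_0)\sim L(t)$. On $\Omega(s_0,t)$, (3.1) places the points $Y(s_0),\dots,Y(t)$ in a union of $\lceil L(t)\rceil$ shells. There are too many of them to form an $\eta$-chain. Hence
$$\limsup_{t\to\infty}P(\Omega(s_0,t))\le CR^{-2}.\tag{3.11}$$

Suppose now that $\zeta>0$, so that $L(t)\sim\zeta t$. We show that no infinite $\eta$-chain $(y_j)$ for $F$ satisfies $R<|y_j|\le2/a(j)$. For such a chain, the lower and upper limits of $j^{-1}\ln|y_j|$ would lie in $[0,\zeta]$. Moreover, for each $\lambda\in[0,\zeta]$, the sequence $(e^{-\lambda j}y_j)$ is an $\eta$-chain for $F-\lambda I$.

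- If the two limits differ, take $\lambda$ strictly between them. Then $\ln|y_j|-\lambda j$ has bounded increments and changes sign infinitely often. So some shell contains infinitely many of the points $e^{-\lambda j}y_j$.
- If both limits equal $\lambda$, the first $n$ of these points lie in $o(n)$ shells.

Each case contradicts Lemma 6(i). Applying (3.10) with $t=\infty$, we obtain, for each large fixed integer $s_0$,
$$\lim_{t\to\infty}P(\Omega(s_0,t))\le CR^{-2}+C\sum_{j\ge s_0}a(j)^\kappa.\tag{3.12}$$
The last series converges.

*Step 4 (Conclusion).* Let $t$ be an integer. Decompose according to the last integer $s\in[s_0,t]$ with $|Y(s)|\le R$. Fix an integer $N$. If $t-s\le N$, use (3.3), (3.4) and Markov's inequality. If $t-s>N$, use (3.9) with $k=\min(t-s,\lfloor c_*L(s)\rfloor)$. This gives
$$P(\Omega_0,|Y(t)|>R')\le P(\Omega(s_0,t))+\frac{C_{N,R}}{R'}+\sum_{k>N}q(k)+\sum_{s=s_0}^t\big[q(\lfloor c_*L(s)\rfloor)+3a(s)^{\theta/2}\big].$$
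If $\zeta=0$, the last sum has $O(L(t))$ terms, in each of which $L(s)\ge L(t)/2$. It tends to zero because $kq(k)\to0$. If $\zeta>0$, it is bounded by the tail, from $s_0$ on, of a convergent series.

In view of (3.11) and (3.12), the upper limit of the right side can be made arbitrarily small. We choose in turn $R$, then $s_0$ if $\zeta>0$, then $N$, then $R'$. This proves tightness at integer times, and (3.4) extends it to all times.

**3.3.4. Case (c).** Take $\eta$ from Lemma 6(i) and $\tau$ from Lemma 6(iii). Fix $K$ and work on $\Omega_0\cap\{\|\Delta_{t-1}W\|_1\le K\}$. By (3.2), the path
$$x(u)=Y(t-1+u)-\Delta_{t-1}W(u),\qquad0\le u\le1,$$
is absolutely continuous. Wherever $|x|\ge\max(K,1)$,
$$|\dot x-H(x)|\le C\big(K|x|^{p-1}+|x|+e(t-1)|x|^p\big).$$
Since $p>1$, the right side is at most $\tau|x|^p$ when $t$ is large and $|x|\ge R$, for a large $R=R(K)$.

If $|x|>R$ throughout $[0,\frac12]$, parts (i) and (iii) of Lemma 6 give
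$$\tfrac12\le Cm_0\sum_{i\ge0}(e^iR)^{1-p}.$$
This is false for large $R$. So $x$ visits the ball of radius $R$ by time $\frac12$. In the ball of radius $R+1$ its speed is bounded by some integer $m=m(K)$. Therefore $|Y(t-1+j/m)|\le R_1:=R+K+1$ for some $j\in\{0,\dots,m\}$. With (3.3), this gives
$$P(\Omega_0,|Y(t)|>R')\le\frac CK+(m+1)\sup_{s\ge t-1}P\big(\Omega_0,\ |Y(s)|\le R_1,\ \|Y(s+\cdot)\|_1>R'\big).$$

The supremum tends to zero as $t\to\infty$ and then $R'\to\infty$. Otherwise these probabilities would be bounded below along some sequences $s_k\to\infty$ and $R'_k\to\infty$. Along a subsequence, $Y(s_k)$ converges weakly given $\Omega_0\cap\{|Y(s_k)|\le R_1\}$. Proposition 4 then makes $\|Y(s_k+\cdot)\|_1$ tight given these events, a contradiction. Since $K$ is arbitrary, the proof is complete. ∎

### 3.4. Proof of Theorem 1

*Step 1 (Necessity).* Assume (ii). By (3.1), $\|Y(s+\cdot)\|_T$ is tight given $\Omega_0$, for each $T$. Let $s_k$ be uniform on $[k,2k]$ and independent of the algorithm. By Proposition 4, along a subsequence $Y(s_k+\cdot)$ converges weakly, given $\Omega_0$, to a solution of (2.2) defined for all times. The laws of $s_k$ and $s_k+t$ differ by $O(t/k)$ in total variation, so this solution is stationary. Thus (i) holds.

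*Step 2 (Sufficiency).* Assume (i). Let $A\subset\Omega_0$ have positive probability, and let $f$ be continuous with $|f|\le1$. By Proposition 5, $(Y(t))$ is tight given $A$. Fix $T$. Every sequence of times tending to infinity has a subsequence along which $Y(t-T)\Rightarrow\nu$ for some $\nu$. Along it, $Y(t)\Rightarrow\nu P_T$ by Proposition 4. Hence
$$\limsup_{t\to\infty}|E(f(Y(t))|A)-\mu(f)|\le2\sup_tP(|Y(t)|>R\,|\,A)+\sup_{|x|\le R}|P_Tf(x)-\mu(f)|.$$
Let $T\to\infty$ and then $R\to\infty$. We obtain $Y(t)\Rightarrow\mu$ given $A$.

Proposition 4 now gives convergence of the processes, and (3.1) transfers it to $\bar Y$. Since $P(\Gamma(z^*)\setminus\Omega_0)$ is arbitrarily small, the same conclusions hold for every $A\subset\Gamma(z^*)$ of positive probability. They imply (ii).

*Step 3 (The remaining assertions).* If (2.2) does not explode, Proposition 4 shows that tightness of $(Y_n)$ implies (ii). There is no explosion when $p=1$. By Proposition 5, (ii) therefore holds in case (a), and in case (c) in the absence of explosion. Conversely, (i) excludes explosion.

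Finally, let $p>1$ and let $H$ be stable. Suppose that $X$ explodes. Then $x=X-\Gamma^{1/2}B$ tends to infinity and, for any given $\tau$, satisfies $|\dot x-H(x)|\le\tau|x|^p$ near the explosion time. Lemma 6(iii) produces an $\eta$-chain tending to infinity, contrary to Lemma 6(ii). ∎

### 3.5. Proof of Theorem 2

*Step 1 (Comparison with a diffusion).* Put $\beta=\alpha/\alpha_p$, and assume $1-\kappa/(4p)<\beta\le1$. Then $\delta_n$ is of order $n^{-\beta}$ and $a_n$ is of order $n^{-\beta/(2p)}$. We have
$$Y_{n+1}=Y_n+c_n^2b_n(Y_n)+c_n\varepsilon_{n+1},\qquad b_n(y)=\frac{\delta_n}{c_n^2}\big[\zeta_ny+(1+\zeta_n\delta_n)a_n^{-p}h(a_ny)\big].$$
Let $t'_n=\sum_{2\le j<n}c_j^2$. Put $\lambda_n=\zeta$ in part (i) and $\lambda_n=\zeta_n$ in part (ii). In both parts $\lambda_n-\zeta_n=O(1/n)$. Let $X$ start from the law of $Y_2$, which has a density, and solve
$$dX_t=[H(X_t)+\lambda_nX_t]\,dt+\Gamma^{1/2}dB_t\quad\text{on }[t_n',t_{n+1}').$$
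We show that $P(\Gamma(z^*))>0$ provided that
$$\sup_{t\le t'_{n+1}}|X_t|=O(n^{\theta'})\quad\text{a.s.},\qquad\theta'=\frac{\kappa}{20p^2}.\tag{3.13}$$

Under (3.13), $a_nX_{t'_n}\to0$. The oscillation of $B$ on $[t'_n,t'_{n+1}]$ is almost surely $O(\sqrt{\delta_n\ln n})$. So, on that interval,
$$|b_n(X_{t_n'})-H(X_t)-\lambda_nX_t|=O\big(n^{2p\theta'}(a_n^\kappa+\sqrt{\delta_n\ln n})\big)=O(n^{-\kappa/(8p)}).$$
Let $J$ be the integral over $[0,\infty)$ of the square of this difference. It is almost surely finite, because $\sum n^{-\beta-\kappa/(4p)}<\infty$. Choose $K$ with $P(J<K)>0$.

Apply Girsanov's theorem to the difference of the drifts, stopped when the integral of its square reaches $K$. We get an equivalent probability and a new Brownian motion. On $\{J<K\}$, the sequence $(X_{t'_n})$ obeys the recursion for $(Y_n)$, driven by the normalized increments of this Brownian motion. Thus $a_nY_n\to0$ with positive probability.

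*Step 2 (Part (i)).* Let $V(x)=\ln(1+|x|^2)$, and first let $X$ be stationary. By Itô's formula, $V(X_t)$ has a bounded diffusion coefficient and a drift bounded in absolute value by $C(1+|X_t|^{p-1})$. Its oscillations over unit intervals therefore form an integrable stationary sequence.

By the ergodic theorem, $V(X_t)/t$ converges almost surely. By stationarity the limit is zero. This remains true for every initial law with a density. Since $t_n'=O(\ln n)$, (3.13) follows.

*Step 3 (Part (ii)).* Write $x=re^{i\vartheta}$, $\xi=\cos\vartheta$ and $u=r^{p+1}(1-\xi)$. Near the unstable half-line, $u$ is essentially the square of the boundary-layer variable of [9]. Let $U$ be a smooth function such that, for $r\ge1$,
$$U=(p+2)\ln r-g(u),\qquad g(u)=\ln(1+u)-\frac K{1+u},$$
with $K\geq 0$ to be chosen. For $r\geq1$ we have $U\ge\ln r-\ln3$ and $|\nabla U|^2\le Cr^{p-1}$.

Put $\Theta=(p+1)^2(1-\xi)+\xi$. In polar coordinates,
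$$\langle H,\nabla u\rangle=r^{p-1}u\,[1+(p+2)\xi],\qquad\Delta u=r^{p-1}\Theta,\qquad|\nabla u|^2=r^{p-1}u\,(\Theta+1).$$
For $0\le\lambda\le\frac12$, let $\mathcal L_\lambda=\langle H(x)+\lambda x,\nabla\rangle+\frac12\Delta$. For $r\geq1$ put $l=\lambda r^{1-p}\in[0,\frac12]$. Then
$$r^{1-p}\mathcal L_\lambda U=(p+2)(\xi+l)-[1+(p+2)\xi+(p+1)l]\,ug'-\frac\Theta2g'-\frac{\Theta+1}2ug''.\tag{3.14}$$
For any fixed $K$, the right side tends to $l-1\le-\frac12$ as $u\to\infty$, uniformly in $\xi$ and $l$. At $\xi=1$, the coefficient of $K$ in (3.14) is
$$-\frac{[p+3+(p+1)l]u+\frac12}{(1+u)^2}+\frac{2u}{(1+u)^3}\le-\frac1{2(1+u)^2}.$$
We can therefore fix $K$ so that the right side of (3.14), regarded as a function of $(\xi,u,l)$, is at most $-\frac14$ when $\xi=1$, for all $u\ge0$ and all $l$. If $r\to\infty$ while $u$ stays bounded, then $\xi\to1$. Consequently, outside a compact set,
$$\mathcal L_\lambda U\le-r^{p-1}/8\qquad\text{for all }\lambda\in[0,\tfrac12].$$

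For the present gains $0\le\zeta_n\le1/(2p)$, so $\zeta\le\frac12$ and (2.2) has a stationary distribution. The bound on $\nabla U$ also gives $\mathcal L_\lambda e^{\tau U}\le C$ everywhere, for a small $\tau>0$. By optional stopping, the process $X$ of Step 1 satisfies
$$P(\|X\|_T>R\,|\,X_0)\le C\big(e^{\tau U(X_0)}+T\big)R^{-\tau}.$$
The Borel–Cantelli lemma along $T=2^j$ gives $\|X\|_T=O(T^{2/\tau})$ almost surely. Since $t'_n=O(n^{1-\beta}\ln n)$, (3.13) holds for $\beta$ close enough to $1$. For such $\beta$, $P(\Gamma(z^*))>0$.

It remains to check the hypotheses of Theorem 1, for which we use comment (c). If $p>1$, the function $V=\operatorname{Re}(1/x)$ satisfies $\langle\nabla V,H\rangle=-r^{p-2}$, so case (c) applies. If $p=1$ and $0\le\lambda\le\frac12$, the function $V=(\xi+\lambda)/r$ satisfies
$$\langle\nabla V,H(x)+\lambda x\rangle=-\frac{\sin^2\vartheta+(\xi+\lambda)^2}r<0 .$$
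Assumption (A4) holds after decreasing $\kappa$, so case (b) applies. ∎

### 3.6. Proof of Theorem 3

There are closed $\eta$-chains for every $\eta>0$. Start each at a point of largest norm, and scale it so that this norm is $1$. Along a sequence $\eta\to0$, the starting points converge to a unit vector $\omega$. Moving the endpoints to $\omega$, we obtain closed $\eta_k$-chains through $\omega$ in the unit ball, with $\eta_k\to0$. After enlarging $\eta_k$ by $O(1/k)$, the $k$th chain remains an $\eta_k$-chain if its last point is replaced by $k\omega/(k+1)$.

Build an infinite chain in stages. At stage $k$, scale the $k$th closed chain by $1/k$ and run through it $j_k$ times. Then run through it once more, ending at $\omega/(k+1)$. Join consecutive points $x_j,x_{j+1}$ by the curve
$$\varphi_u(x_j)+u\big(x_{j+1}-\varphi_1(x_j)\big),\qquad 0\le u\le1,$$
and change time by $dt=|x|^{1-p}du$. We obtain a path with
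$$x(t)\to0,\qquad\dot x=H(x)+o(|x|^p)\quad\text{as }t\to\infty.$$
During stage $k$, $|x|$ has a positive lower bound that does not depend on the numbers $j_i$. Choosing these numbers large, we can ensure that $|x(t)|\ge1/\ln t$ for large $t$.

Put $y_n=x(\gamma_1+\dots+\gamma_{n-1})$. Then $|y_n|\ge1/\ln n$ for large $n$, and
$$y_{n+1}-y_n=\gamma_n[H(y_n)+o(|y_n|^p)].$$
Let $N_1=0$ and $N_{n+1}=(1-\gamma_n)N_n+\gamma_n\varepsilon_{n+1}$. These vectors are Gaussian with covariance $O(\gamma_n)$, so $N_n=O(n^{-\alpha/3})$ almost surely.

The sequence $Z_n=y_n+N_n$ satisfies (1.1) with $h=H$, $r''=0$ and
$$r'_n=\frac{y_{n+1}-y_n}{\gamma_n}-N_n-H(Z_n)=o(|y_n|^p)+O(|N_n|)=o(|Z_n|^p)\quad\text{a.s.}$$
Thus (A1)–(A3) hold and $Z_n\to0$. Almost surely, $|Y_n|\ge n^{\alpha/(p+1)}/(2\ln n)$ for large $n$. ∎
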